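# Le Cam comparison of a shifted curves model with deconvolution via a diffusion representation

Claude

*Autonomous unpublished manuscript*

**Abstract** The mean pattern of $n$ randomly shifted noisy curves is usually estimated by averaging the curves and deconvolving. We determine what this reduction costs, for all decision problems at once. The noise level is fixed, the shift density is known with Fourier coefficients of exact order $|\ell|^{-\delta}$, $\delta>1/2$, and the pattern lies in a Besov ball $B^s_{p,r}(M)$ with $s>(1/p-1/2)_+$. We prove that a Gaussian deconvolution model with sample size proportional to $n$ can reproduce the $n$ individual curves, up to a vanishing total variation error, if and only if $s>\delta$. The critical constant of proportionality is a ratio of Fisher informations. When $s\le\delta$, the required sample size is an explicit power of $n$, up to a logarithmic factor. If $p\ge2$ and $s<\delta$, there is no logarithmic gap: it is necessary and sufficient that the sample size be of larger order than $n^{(s+\delta)/(2s)}$.

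**Keywords** Mean pattern estimation · Deconvolution · Le Cam deficiency · Besov balls · Föllmer drift

## 1 Introduction

### 1.1 Model and motivation

Let $f$ be an unknown real function of period one. In the randomly shifted curves model, the data are
$$dY_m(x)=f(x-\tau_m)\,dx+\epsilon\,dW_m(x),\qquad x\in[0,1],\quad m\in\{1,\dots,n\}.\tag{1}$$
Here $\epsilon>0$ is known and fixed, and the $W_m$ are independent standard Brownian motions. The unobserved shifts $\tau_m$ are i.i.d. and independent of the $W_m$. Their density $g$ on the circle is known, and its Fourier coefficients decay like $|\ell|^{-\delta}$.

Each curve has mean $Gf=g*f$. This suggests comparing (1) with the Gaussian deconvolution model with sample size $N$,
$$dZ(x)=Gf(x)\,dx+\epsilon N^{-1/2}\,dW(x),\qquad x\in[0,1],\tag{2}$$
for which a large theory is available; see, for instance, Johnstone et al. (2004).

Bigot and Gadat (2010) applied wavelet deconvolution to the average of the curves. They proved that the rate $n^{-2s/(2s+2\delta+1)}$ of (2) is a lower bound for the quadratic risk in (1) when $s>2\delta+1$, and they left the sparse zone open. Bigot et al. (2010) obtained oracle inequalities for filters of the average. Chesneau and Fadili (2009) carried block thresholding over from (2) to (1), and so removed a logarithmic factor from the adaptive rate when $p\ge2$.

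These works treat (1) as a randomized deconvolution problem, and justify this view one estimator at a time under the quadratic loss. However, averaging discards most of the data. Higher moments of the curves are informative, as is well known for the finite-dimensional version of (1), called multi-reference alignment (Bandeira et al. 2017; Abbe et al. 2019; Balanov et al. 2026). Is (1) really a deconvolution problem, and how much does averaging lose?

### 1.2 Contribution

We answer these questions in the sense of Le Cam. We ask for which $N$ one can generate from $Z$, without knowing $f$, a sample that is asymptotically indistinguishable from $(Y_1,\dots,Y_n)$. For $\delta>1/2$ and a Besov ball with $s>(1/p-1/2)_+$, the answer is as follows.

- If $s>\delta$, there is an explicit constant $\kappa\in(1,\infty)$ such that this is possible when $\liminf N/n>\kappa$ and impossible when $\liminf N/n<\kappa$.
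- If $s\le\delta$, there is an explicit exponent $\alpha\ge1$ such that $N/n^\alpha\to\infty$ is necessary. This condition is sufficient if $p\ge2$ and $s<\delta$, and sufficient up to a logarithmic factor otherwise.

Conversely, the average of the $n$ curves always reproduces (2) with $N$ of order $n$. Hence the single average of $Cn$ curves, for some constant $C$, is as informative as $n$ individual curves exactly when $s>\delta$. In that zone, results on (2) for any bounded loss pass to (1) after a constant change of sample size.

Localization by sample splitting is classical in the comparison of experiments (Nussbaum 1996). The difficulty here is that each observation is an infinite-dimensional Gaussian mixture that depends nonlinearly on $f$. We represent each curve as the endpoint of a diffusion, using the drift of Föllmer (1985), which also underlies stochastic localization (Eldan 2013; El Alaoui and Montanari 2022). We linearize this drift in $f$, and then apply a stopping and completion device that Dalalyan and Reiß (2007) used for ergodic diffusions. No high-dimensional central limit theorem is needed.

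The linearization error is governed by the $\ell^4$ norm of the Fourier coefficients, so we construct a pilot estimator for that norm. To remove the logarithmic factor, we generate the low and the high frequencies in two successive stages.

### 1.3 Paper organization

Section 2 recalls what we need on wavelets and Besov balls. Section 3 states the assumption on $g$, defines the experiments and rewrites (1) as a diffusion. Section 4 describes how curves are generated from $Z$. The results are in Section 5 and the proofs in Section 6.

## 2 Wavelets and Besov balls

### 2.1 Periodized Meyer wavelets

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $\mathbb L^2_{\rm per}([0,1])$. For operators, $\|\cdot\|$ is the operator norm. Set
$$h_\ell=\int_0^1h(x)e^{-2i\pi\ell x}dx,\qquad |h|_4=\Big(\sum_{\ell\in\mathbb Z}|h_\ell|^4\Big)^{1/4},\qquad\langle\ell\rangle=|\ell|\vee1 .$$
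Let $T_xh=h(\cdot-x)$. Let $V_d$ be the space of real trigonometric polynomials of degree at most $d$, and $\Pi_d$ the orthogonal projection on it.

We use a real periodized Meyer basis generated by Schwartz functions, with coarsest level $j_*$. The wavelets are denoted by $\psi_{j,k}$, and the scaling functions are counted as level $j_*-1$. Each $\psi_{j,k}$ is a trigonometric polynomial with frequencies $|\ell|\asymp2^j$. Moreover $|\psi_{j,k}|_4^4\asymp2^{-j}$ and, for $q\in[1,\infty]$,
$$\Big\|\sum_k\beta_k\psi_{j,k}\Big\|_{\mathbb L^q}\le C2^{j(1/2-1/q)}\|\beta\|_{\ell^q}.$$
See Meyer (1992).

### 2.2 Besov balls

Throughout, $M>0$, $p,r\in[1,\infty]$ and
$$s_*=s-(1/p-1/2)_+>0 .$$
The ball $\mathcal B=B^s_{p,r}(M)$ consists of the functions whose wavelet coefficients satisfy
$$\big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge j_*-1}\big\|_{\ell^r}\le M.$$
It is convex and compact in $\mathbb L^2$, and the trigonometric polynomials it contains are dense in it. Put $R=\sup_{f\in\mathcal B}\|f\|$.

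Let $\mathcal C_1=\{|\ell|\le1\}$ and $\mathcal C_K=\{K/2<|\ell|\le K\}$ for $K=2,4,8,\dots$. For $h\in2\mathcal B$, let $h^K$ be the sum of the wavelet levels of $h$ whose frequencies meet $\mathcal C_K$. Then $h^K$ and $h$ have the same Fourier coefficients on $\mathcal C_K$, and
$$\|h^K\|_{\mathbb L^q}\le CK^{-s+(1/p-1/q)_+},\qquad q\in[1,\infty].\tag{3}$$
Taking $q=1,2,4/3$ and using the Hausdorff–Young inequality, we get
$$|h_\ell|\le C\langle\ell\rangle^{-s},\qquad\sum_{|\ell|\ge K}|h_\ell|^2\le CK^{-2s_*},\qquad\sum_{\ell\in\mathcal C_K}|h_\ell|^4\le\begin{cases}CK^{-4s},&p\ge4/3,\\ CK^{-4s_*-1},&p<4/3.\end{cases}\tag{4}$$

## 3 Preliminaries

### 3.1 Assumption on the density $g$

Write $\gamma_\ell=g_\ell$. We assume that, for some $\delta>1/2$ and $c,C>0$,
$$c\langle\ell\rangle^{-\delta}\le|\gamma_\ell|\le C\langle\ell\rangle^{-\delta},\qquad\ell\in\mathbb Z.\tag{$A_g$}$$
This is the assumption of Chesneau and Fadili (2009), with $\delta>1/2$ in place of $\delta>1$.

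### 3.2 The three experiments

All experiments have parameter set $\mathcal B$, and $N=N_n$ tends to infinity with $n$.

- In $\mathcal S_n$, one observes the $n$ curves (1).
- In $\mathcal A_n$, one observes only their average.
- In $\mathcal D_N$, one observes (2).

The deficiency of $\mathcal E=(P_f)$ with respect to $\mathcal E'=(P'_f)$ is
$$\inf_{\mathcal K}\sup_{f\in\mathcal B}\|\mathcal KP_f-P'_f\|_{TV},$$
where $\mathcal K$ ranges over Markov kernels (Le Cam and Yang 2000). We write $\mathcal E_n\succeq\mathcal E'_n$ when it tends to zero. This relation is transitive.

Dividing the data by $\epsilon$ only changes the radius of $\mathcal B$. We therefore take $\epsilon=1$, except in Section 5.1.

### 3.3 Reformulation as a diffusion

Let $V=V_{d'}$ for some $d'$, and let $f\in V$. Outside $V$ a curve is pure noise, so we identify it with $T_\tau f+\xi$, where $\xi$ is standard Gaussian in $V$.

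Let $\Pi$ be either the identity or a projection $\Pi_K$. Put $P_t=\Pi$ for $t\in[0,1]$ and $P_t=\mathrm{Id}-\Pi$ for $t\in(1,2]$. Set $\Gamma_t=\int_0^tP_{t'}dt'$. With a standard Brownian motion $B$ in $V$, independent of $\tau$, define
$$X(t)=\Gamma_tT_\tau f+B(t),\qquad y(t)=\int_0^tP_{t'}\,dX(t'),\qquad t\in[0,2].\tag{5}$$
Then $y(2)$ has the law of one curve.

Since $\Gamma_t$ commutes with the shifts, the density of $X$ on $[0,t]$ with respect to Wiener measure is $L^f_0(t,y(t))$, where
$$L^f_k(t,y)=\int_0^1e^{-2i\pi kx}\exp\big(\langle T_xf,y\rangle-\tfrac12\langle f,\Gamma_tf\rangle\big)g(x)\,dx .$$
The ratio $\omega^f_k(y)=L_k^f/L_0^f$ does not depend on $t$. It is the $k$th Fourier coefficient of the posterior law of $\tau$. Let $b^f=\nabla_y\log L_0^f$, so that
$$b^f(y)_k=f_k\,\omega_k^f(y),\qquad\|b^f(y)\|\le\|f\|.$$
Itô's formula gives $dL_0^f=L_0^f\langle P_tb^f(y(t)),dX(t)\rangle$. By Girsanov's theorem, $X$ is, in its own filtration, a Brownian motion with drift $P_tb^f(y(t))$.

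We write $\mathbb E_f$ for expectation under (5), and $\partial_h$ for the derivative with respect to $f$ in the direction $h$.

## 4 Our randomization

Let $N\ge n$. We turn $Z$ into $n$ curves in four steps.

*Step 1: discretization.* Fix a finite set $\mathcal B_N\subset\mathcal B$ of trigonometric polynomials that is $1/N$-dense in $\mathcal B$. Replacing $f$ by its nearest point in $\mathcal B_N$ changes the laws in $\mathcal S_n$ and $\mathcal D_N$ by at most $N^{-1/2}$ in total variation. For $\mathcal S_n$, this is seen by conditioning on the shifts. We may thus assume $f\in\mathcal B_N$. Choose $V$ containing $\mathcal B_N$ and $V_N$. No constant below depends on $V$.

*Step 2: splitting.* By Gaussian sufficiency, $Z$ can be converted into independent observations of type (2) whose sample sizes add up to $N$. Call the last one $Z'$, with sample size $N'\asymp N$.

*Step 3: linearization.* Using the other pieces, we choose a centre $f^\circ\in V$, a degree $d$, and linear maps $A_t(y):V_d\to V$. These maps are continuous in $y$, and constant in $t$ on $[0,1]$ and on $(1,2]$. They are specified in Section 6, with the aim that
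$$P_t(b^f-b^{f^\circ})(y)\approx A_t(y)u,\qquad u=G\Pi_d(f-f^\circ).$$
Note that $\Pi_d(Z'-Gf^\circ)$ has law $\mathcal N(u,\mathrm{Id}/N')$.

*Step 4: simulation.* Consider $n$ independent copies $(X^m,y^m)$ of (5) with pattern $f^\circ$. Write $A^m_t=A_t(y^m(t))$ and define
$$\mathbf J_t=\sum_{m=1}^n\int_0^t(A^m_{t'})^*A^m_{t'}\,dt',\qquad\vartheta=2\wedge\inf\{t:\|\mathbf J_t\|\ge N'\},$$
$$S=\sum_{m=1}^n\int_0^\vartheta(A_t^m)^*\big(dX^m(t)-P_tb^{f^\circ}(y^m(t))\,dt\big).$$
Given the paths, let $S'\sim\mathcal N(0,N'\mathrm{Id}-\mathbf J_\vartheta)$. The output is a draw of $(y^1(2),\dots,y^n(2))$ from its conditional law given
$$(S+S')/N'=\Pi_d(Z'-Gf^\circ).$$

## 5 Main results

### 5.1 Comparison theorems

In all statements, $(A_g)$ holds with $\delta>1/2$, $\epsilon$ is fixed, and $\mathcal B=B^s_{p,r}(M)$ with $s_*>0$.

Let $I_f(v)$ be the Fisher information of one curve about $\theta$, at $\theta=0$, in the submodel $f+\theta v$. In (2) with $N=1$, the corresponding quantity is $\|Gv\|^2/\epsilon^2$. Define
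$$\kappa=\sup_{f,v}\frac{\epsilon^2I_f(v)}{\|Gv\|^2},$$
where the supremum is over trigonometric polynomials $f\in\mathcal B$ and $v\neq0$.

**Theorem 1** *Suppose that $s>\delta$. Then $1<\kappa<\infty$. Moreover, $\mathcal D_N\succeq\mathcal S_n$ holds if $\liminf N/n>\kappa$, and fails if $\liminf N/n<\kappa$.*

**Theorem 2** *Suppose that $s\le\delta$, and set*
$$\alpha=\max\Big(\frac{s+\delta}{2s},\ \frac{2s_*+2\delta}{4s_*+1}\Big).$$

*(a) If $\mathcal D_N\succeq\mathcal S_n$, then $N/n^\alpha\to\infty$.*

*(b) If $N/(n\log^4n)^\alpha\to\infty$, then $\mathcal D_N\succeq\mathcal S_n$.*

*(c) If $p\ge2$ and $s<\delta$, then $\mathcal D_N\succeq\mathcal S_n$ if and only if $N/n^{(s+\delta)/(2s)}\to\infty$.*

The first term in $\alpha$ comes from a pure oscillation, and the second from a single wavelet. The second can be the larger only when $p<4/3$.

The next result shows that the average curve and (2) differ only by a constant factor in sample size, at every smoothness.

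**Theorem 3** *If $\limsup N/n<(1+R^2/\epsilon^2)^{-1}$, then $\mathcal A_n\succeq\mathcal D_N$. If $\liminf N/n>1$, then $\mathcal D_N\succeq\mathcal A_n$.*

**Corollary 1**

*(a) There is a constant $C$ with $\mathcal A_{\lceil Cn\rceil}\succeq\mathcal S_n$ if and only if $s>\delta$. In that case, for $0<c_1<(1+R^2/\epsilon^2)^{-1}$ and $c_2>\kappa$,*
$$\mathcal D_{c_2n}\succeq\mathcal S_n\succeq\mathcal A_n\succeq\mathcal D_{c_1n}.\tag{6}$$

*(b) Theorem 2 remains true with $\mathcal A_N$ in place of $\mathcal D_N$.*

*(c) The relation $\mathcal A_n\succeq\mathcal S_n$ never holds, and no choice of $N$ makes $\mathcal S_n$ and $\mathcal D_N$ asymptotically equivalent.*

The positive parts of Theorems 1 and 2 rest on two propositions. The first bounds the error of Step 4. For a single copy of (5), set
$$J=\int_0^2A_t(y(t))^*A_t(y(t))\,dt,\qquad\rho=n\,\mathbb E_f\int_0^2\big\|P_t(b^f-b^{f^\circ})(y(t))-A_t(y(t))u\big\|^2dt .$$

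**Proposition 1** *Fix the choices of Step 3, with $n,d\le N'$. Suppose that the following hold for some $\eta\in(0,1)$.*

- Information condition: $n\|\mathbb E_fJ\|\le(1-\eta)N'$.
- Moment condition: $\mathbb E_f\|J\|^q\le C(N')^{q(1-\eta)}$ for some $q>2/\eta$.

*Then the output of Step 4 is within $\sqrt\rho/2+o(1)$ of $(Y_1,\dots,Y_n)$ in total variation. The term $o(1)$, as $N'\to\infty$, depends only on $\eta$, $q$ and $C$.*

The second provides the pilot estimator.

**Proposition 2** *From an observation (2) with sample size of order $N$, one can construct $\hat f\in\mathcal B_N$ with the following property. For every $f\in\mathcal B_N$, with probability at least $1-C/N$, the error $h=f-\hat f$ satisfies:*

*(i) if $s>\delta$, then $|h|_4^4\le CN^{-1-c}$ for some $c>0$;*

*(ii) if $s\le\delta$, then $|h|_4^4\le CN^{-1/\alpha}\log^4N$;*

*(iii) if $s<\delta$, then $|\Pi_Kh|_4^4\le CK^{2\delta-2s}N^{-1}\log^3N$ for all $1\le K\le N/2$.*

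### 5.2 On the statistical consequences

Suppose that $\mathcal E_n\succeq\mathcal E'_n$ and that the loss takes values in $[0,1]$. Then every procedure in $\mathcal E'_n$ has a counterpart in $\mathcal E_n$ with the same risk up to $o(1)$, uniformly in $f$.

For $s>\delta$, (6) therefore transfers minimax rates in probability between (1) and (2), for any loss. It is enough that the rate keeps its order when $n$ is multiplied by a constant. Since the loss may depend on $f$, the same applies to adaptation over subsets of $\mathcal B$, to tests and to confidence sets. Lower bounds in expectation follow from Markov's inequality.

As an illustration, let $p<2$ and $s>\delta$. In $\mathcal D_{c_2n}$, the $2^j$ functions $M2^{-js_*}\psi_{j,k}$ have pairwise Kullback–Leibler divergences at most $Cn2^{-j(2s_*+2\delta)}$. Take for $2^j$ a large multiple of $(n/\log n)^{1/(2s_*+2\delta)}$. Fano's lemma and (6) then give the lower bound $c(\log n/n)^{2s_*/(2s_*+2\delta)}$ for the minimax quadratic risk in (1). For $s>\delta$, this is the sparse-zone bound sought by Bigot and Gadat (2010).

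We do not settle the case $\liminf N/n=\kappa$ in Theorem 1. Nor do we decide whether a logarithmic factor is needed in Theorem 2 when $p<2$ or $s=\delta$.

## 6 Proofs

The constants $c$ and $C$ may change from line to line. They do not depend on $n$, $N$, $V$, or the particular pattern, and $n$ is large.

### 6.1 Auxiliary lemmas

For a real function $h$, let $a_h$ be the even sequence $a_h(\ell)=|h_\ell|^2$. With $*$ now denoting convolution on $\mathbb Z$, put
$$w_f=\sum_{m\ge0}(m!)^{-1/4}\,a_g*a_f^{*m}.$$

**Lemma 1** *Let $\|f\|\le R$.*

*(i) We have $\sum_\ell w_f(\ell)\le C$.*

*(ii) If $|f_\ell|\le\Lambda\langle\ell\rangle^{-\sigma}$ for all $\ell$, with $\Lambda\ge1$ and $0<\sigma\le\delta$, then $w_f(\ell)\le C\Lambda^2\langle\ell\rangle^{-2\sigma}$.*

*(iii) If $f$ satisfies the second bound in (4), then $\sum_{|\ell|\ge K}w_f(\ell)\le CK^{-\nu}$, where $\nu=\min(2s_*,2\delta-1)>0$.*

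*Proof* Both $a_g$ and $a_f$ have bounded sums, which gives (i).

In each term of $(a_g*a_f^{*m})(\ell)$, one of the $m+1$ indices has modulus at least $|\ell|/(m+1)$. For (ii), bound that factor by its supremum and sum over the other indices. This gives $(m+1)^{1+2\sigma}C^{m+1}\Lambda^2\langle\ell\rangle^{-2\sigma}$. For (iii), sum that factor over its tail. This gives $(m+1)^{1+\nu}C^{m+1}K^{-\nu}$. Both bounds are summable against $(m!)^{-1/4}$. ∎

For a function of $y$, let $\|\cdot\|_q$ be its $\mathbb L^q$ norm when $y=y(t)$ is generated by (5) from any pattern of norm at most $R$. The next bounds are uniform in that pattern, in $t$ and in $\Pi$. Their proof uses an expansion in moment tensors, as is customary in multi-reference alignment (Bandeira et al. 2017).

**Lemma 2** *Let $q\ge2$ and $f,h\in V$ with $\|f\|\le R$. Then, with constants depending on $q$,*
$$\|\omega^f_k\|_q^2\le Cw_f(k),\qquad\|\partial_h\omega_k^f\|_q^2\le C\{(a_h*w_f)(k)+w_f(k)(a_h*w_f)(0)\},\tag{7}$$
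$$\|\partial_hb^f\|_q^2\le C\sum_\ell|h_\ell|^2w_f(\ell),\tag{8}$$
$$\|\partial_h^2\omega_k^f\|_q^2+\|\partial_h^2b^f\|_q^2\le C|h|_4^4.\tag{9}$$
*Moreover, when $\Pi=\mathrm{Id}$,*
$$I_f(h)=\int_0^1\mathbb E_f\|\partial_hb^f(y(t))\|^2dt.\tag{10}$$

*Proof* First let the generating pattern be $0$, so that $y=\Gamma_t^{1/2}\xi$ with $0\le\Gamma_t\le\mathrm{Id}$. Let $\mathcal I_m(F)$ be the Wiener chaos of order $m$ in $\xi$ associated with a tensor $F$. We use the standard facts
$$e^{\langle z,\xi\rangle-\|z\|^2/2}=\sum_{m\ge0}\frac{\mathcal I_m(z^{\otimes m})}{m!},\qquad\|\mathcal I_m(F)\|_q\le(q-1)^{m/2}\sqrt{m!}\,\|F\|_{HS}.$$
The second is hypercontractivity (Janson 1997, Chapter 5).

For $j\in\{0,1,2\}$, we obtain $\partial_h^jL_k^f=\sum_m\mathcal I_{m+j}(F_m)/m!$, where
$$F_m=\int_0^1e^{-2i\pi kx}(\Gamma_t^{1/2}T_xh)^{\otimes j}\otimes(\Gamma_t^{1/2}T_xf)^{\otimes m}g(x)\,dx .$$
The Fourier coordinate of $F_m$ with index $(\ell_1,\dots,\ell_{j+m})$ has modulus at most
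$$|h_{\ell_1}\cdots h_{\ell_j}\,f_{\ell_{j+1}}\cdots f_{\ell_{j+m}}\,\gamma_{k+\ell_1+\dots+\ell_{j+m}}|.$$
Hence $\|F_m\|_{HS}^2\le(a_h^{*j}*a_f^{*m}*a_g)(k)$. By the Cauchy–Schwarz inequality in $m$,
$$\|\partial_h^jL^f_k\|_q^2\le C(a_h^{*j}*w'_f)(k),\qquad w'_f=\sum_{m\ge0}(m!)^{-1/2}a_g*a_f^{*m}.\tag{11}$$
Note that $w'_f+a_f*w'_f\le Cw_f$. Since $\sup a_h\le|h|_4^2$ and $\sup(a_h*a_h)\le|h|_4^4$, (11) also gives
$$\|\partial_h^jL_k^f\|_q\le C|h|_4^j.\tag{12}$$

By Jensen's inequality, $1/L_0^f\le\exp(R^2/2-\langle Gf,y\rangle)$, so all moments of $1/L_0^f$ are bounded. The quotient rule and Hölder's inequality now give (7), even with $w_f'$ in place of $w_f$. With (12), they give the bound on $\partial_h^2\omega_k^f$ in (9).

Next,
$$(\partial_hb^f)_k=h_k\omega_k^f+f_k\partial_h\omega_k^f,\qquad(\partial^2_hb^f)_k=2h_k\partial_h\omega_k^f+f_k\partial_h^2\omega_k^f .$$
By Minkowski's inequality, the squared $\mathbb L^q$ norm of a vector is at most the sum of those of its coordinates. Therefore
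$$\|\partial_hb^f\|_q^2\le C\{(a_h*w_f')(0)+(a_h*a_f*w'_f)(0)\},$$
which gives (8). The rest of (9) follows from $\sum_ka_h(k)(a_h*w_f)(k)\le C|h|_4^4$ and $(a_h*w_f)(0)\le C|h|_4^2$.

For a generating pattern $f'$, the law of $y(t)$ has density $L_0^{f'}$ with respect to the law used above. This density is bounded in $\mathbb L^2$ by (12). The Cauchy–Schwarz inequality thus reduces the general case to the previous one, with $2q$ in place of $q$.

Finally, let $\Pi=\mathrm{Id}$ and $t\le1$. Then $(\partial_t+\Delta/2)L_0^f=0$. So $H=\partial_h\log L_0^f$ satisfies
$$\partial_tH+\tfrac12\Delta H+\langle b^f,\nabla H\rangle=0,\qquad\nabla H=\partial_hb^f,\qquad H(0,0)=0.$$
By Itô's formula, the score $H(1,y(1))$ equals $\int_0^1\langle\partial_hb^f,dX-b^fdt\rangle$. Itô's isometry gives (10). ∎

The next lemma describes the choice in Step 3 used for Theorems 1 and 2(b).

**Lemma 3** *Let $f,\hat f\in\mathcal B_N$ and $\Lambda\ge1$. Obtain $f^\circ$ from $\hat f$ by deleting the Fourier coefficients with $|\hat f_\ell|>\Lambda\langle\ell\rangle^{-\delta}$. Take*
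$$\Pi=\mathrm{Id},\qquad d=N^{1/(2\delta+s_*)},\qquad A_t(y)u=\mathbf 1_{\{t\le1\}}\,\partial_{G^{-1}u}b^{f^\circ}(y).$$
*Then the moment condition holds for some $\eta>0$ and all $q$, and*
$$\|\mathbb E_fJ\|\le C\Lambda^2,\qquad\rho\le Cn|f-f^\circ|_4^4+o(n\Lambda^2/N).$$

*Proof* By (8), Lemma 1(ii) and $(A_g)$,
$$\|\partial_vb^{f^\circ}\|_q^2\le C\Lambda^2\|Gv\|^2,\qquad v\in V.\tag{13}$$
This gives the bound on $\|\mathbb E_fJ\|$.

Summing (8) over an orthonormal basis of $V_d$ and using Lemma 1(i), we get
$$(\mathbb E_f\|J\|^q)^{1/q}\le(\mathbb E_f(\operatorname{tr}J)^q)^{1/q}\le C\sum_{|\ell|\le d}\frac{w_{f^\circ}(\ell)}{|\gamma_\ell|^2}\le Cd^{2\delta}.\tag{14}$$
Since $d^{2\delta}=N^{1-c}$, the moment condition holds.

Let $h=f-f^\circ$. For $t\le1$, the error in $\rho$ is
$$(b^f-b^{f^\circ}-\partial_hb^{f^\circ})+\partial_{h-\Pi_dh}b^{f^\circ},$$
and for $t>1$ it is zero. By Taylor's formula and (9), the first term has second moment at most $C|h|_4^4$. By (13) and (4), the second has second moment at most $C\Lambda^2d^{-2\delta-2s_*}=o(\Lambda^2/N)$. ∎

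### 6.2 Proof of Proposition 1

Work on the space of paths $\mathbf X=(X^1,\dots,X^n)$. Let $\mathbf P$ and $\mathbf P^\circ$ be their laws under $f$ and $f^\circ$, with bounded drifts $\mathbf b_t$ and $\mathbf b^\circ_t$. Put $\mathbf A_tu=(A_t^mu)_{m\le n}$.

**The exact law of the output.** For $u\in V_d$, define
$$d\mathbf Q_u=\exp\big(\langle u,S\rangle-\tfrac12\langle u,\mathbf J_\vartheta u\rangle\big)\,d\mathbf P^\circ .$$
Since $\mathbf J_\vartheta\le N'\mathrm{Id}$, Novikov's condition holds. So $\mathbf Q_u$ is a probability measure, under which $\mathbf X$ has drift $\mathbf b^\circ_t+\mathbf 1_{\{t\le\vartheta\}}\mathbf A_tu$.

Extend $\mathbf Q_u$ by drawing $S'\sim\mathcal N(Du,D)$ given $\mathbf X$, where $D=N'\mathrm{Id}-\mathbf J_\vartheta$. The joint law of $(\mathbf X,S')$ then has density
$$\exp\big(\langle u,S+S'\rangle-N'\|u\|^2/2\big)$$
with respect to the law for $u=0$.

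This density has mean one for every $u$. Hence $(S+S')/N'$ is $\mathcal N(0,\mathrm{Id}/N')$ under $\mathbf Q_0$, and $\mathcal N(u,\mathrm{Id}/N')$ under $\mathbf Q_u$. The form of the density also shows that the conditional law of $\mathbf X$ given $S+S'$ does not depend on $u$. The paths drawn in Step 4 therefore have exactly the law $\mathbf Q_u$.

**The distance from $\mathbf Q_u$ to $\mathbf P$.** Let $\mathbf P'$ be the law with drift $\mathbf b_t$ up to $\vartheta$ and $\mathbf b_t^\circ$ afterwards. It agrees with $\mathbf P$ up to time $\vartheta$, so
$$\|\mathbf P'-\mathbf P\|_{TV}\le\mathbf P(\|\mathbf J_2\|\ge N').$$
By Girsanov's formula,
$$KL(\mathbf P',\mathbf Q_u)=\tfrac12\,\mathbf E\int_0^\vartheta\|\mathbf b_t-\mathbf b_t^\circ-\mathbf A_tu\|^2dt\le\rho/2 .$$
Pinsker's inequality gives $\|\mathbf P'-\mathbf Q_u\|_{TV}\le\sqrt\rho/2$.

**The probability of stopping.** We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). Let $W$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $L$, with $\|\mathbb EW\|\le\mu$. Then
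$$\mathbb P(\|W\|\ge(1+\eta)\mu)\le k\exp(-\eta^2\mu/(3L)),\qquad0<\eta\le1.$$

Under $\mathbf P$, $\mathbf J_2$ is a sum of $n$ independent copies of $J$. Set $L=(N')^{1-\eta/2}$. By the moment condition, some copy has norm above $L$ with probability at most $C(N')^{1-q\eta/2}=o(1)$. Replacing such copies by zero can only decrease the mean. The inequality with $\mu=(1-\eta)N'$ and $k\le2N'+1$ then gives $\mathbf P(\|\mathbf J_2\|\ge N')=o(1)$. ∎

### 6.3 Proof of Proposition 2

Let $\tilde f_\ell$ be the $\ell$th Fourier coefficient of the observation divided by $\gamma_\ell$. Put $\sigma_K=K^\delta N^{-1/2}$.

**Construction.** Let $\lambda$ range over the powers of $2$ in $[N^{-1/2}/2,1]$, and set $m=\lceil C\lambda^{-2}\log N\rceil$. Let $\mathcal M_\lambda$ be the set of sequences
$$z_\ell=\frac1m\sum_{j=1}^m\pm e^{-2i\pi\ell x_j},\qquad x_j\in\lceil N^2\rceil^{-1}\mathbb Z .$$
It has at most $\exp(C\lambda^{-2}\log^2N)$ elements.

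For every real function $h'$ with $\|h'\|_{\mathbb L^1}=a>0$, some $z\in\mathcal M_\lambda$ satisfies
$$\max_{|\ell|\le N}|h'_\ell/a-z_\ell|\le\lambda/4.\tag{15}$$
This is Maurey's sampling argument (Pisier 1981). Draw the $x_j$ with density $|h'|/a$, and give them the signs of $h'(x_j)$. Hoeffding's inequality and a union bound give (15) with $\lambda/8$, with positive probability. Rounding the $x_j$ to the grid costs at most $2\pi/N\le\lambda/8$.

For dyadic $K\le N$ and $z\in\mathcal M_\lambda$, define
$$E=\{\ell\in\mathcal C_K:|z_\ell|\ge3\lambda/4\},\qquad\Psi(h)=\sum_{\ell\in E}h_\ell\,\bar z_\ell/|z_\ell| .$$
Let $\hat f$ be the first element of $\mathcal B_N$ such that, for all $K$, $\lambda$ and $z$,
$$\max_{\ell\in\mathcal C_K}|\tilde f_\ell-\hat f_\ell|\le C_0\sigma_K\log N,\qquad|\Psi(\tilde f-\hat f)|\le C_0\sigma_K\lambda^{-1}|E|^{1/2}\log N.\tag{16}$$
If there is no such element, choose $\hat f$ arbitrarily.

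The variable $\Psi(\tilde f-f)$ is centred Gaussian with variance at most $C\sigma_K^2|E|$. For $C_0$ large, a union bound shows that $f$ itself satisfies (16) with probability at least $1-C/N$. We work on this event. Then $h=f-\hat f$ satisfies the bounds (16) with $2C_0$.

**The error on one block.** Write $h^K=h'+h''$ with $h'$ real and $|h'|\le|h^K|$. Set $a=\|h'\|_{\mathbb L^1}\le C$ and $b=\|h''\|_{\mathbb L^{4/3}}$, so that $|h''|_4\le b$. We claim that
$$\sum_{\ell\in\mathcal C_K}|h_\ell|^4\le C(\sigma_K^2a^2+b^4)\log^3N.\tag{17}$$

We may assume $a>0$. Choose $z$ as in (15). Then $E$ contains every $\ell\in\mathcal C_K$ with $|h'_\ell|\ge a\lambda$, and
$$a\lambda|E|/2\le\Psi(h')\le|\Psi(h'')|+|\Psi(h)|\le b|E|^{3/4}+2C_0\sigma_K\lambda^{-1}|E|^{1/2}\log N .$$
Hence $(a\lambda)^4|E|\le C(b^4+\sigma_K^2a^2\log^2N)$.

Sum over the $O(\log N)$ values of $\lambda$. The remaining coefficients satisfy $|h'_\ell|\le aN^{-1/2}$, and contribute at most $3Ka^4N^{-2}\le C\sigma_K^2a^2$. Adding the contribution of $h''$ proves (17).

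In particular, $h''=0$ and (3) give
$$\sum_{\ell\in\mathcal C_K}|h_\ell|^4\le CK^{2\delta-2s}N^{-1}\log^3N.\tag{18}$$

**Summation over the blocks.** Summing (18) gives (iii).

For (i), use the first bound in (16) for $K\le N^{1/(2+8\delta)}$. These blocks contribute at most $CN^{-3/2}\log^4N$. Use (18) for the other $K\le N$. For $K>N$ use (4), whose exponent exceeds $1$ because $s>1/2$ and $s_*>0$.

For (ii), put
$$K_1=N^{1/(2s+2\delta)},\qquad K_2=N^{1/(2s_*+2\delta)},$$
so that $K_1\le K_2\le N$ and $N^{-1/\alpha}=\max(K_1^{-4s},K_2^{-4s_*-1})$. By (18), each block with $K\le K_1$ contributes at most $CK_1^{-4s}\log^3N$. The bound (4) handles $K>K_1$ if $p\ge4/3$, and $K>K_2$ if $p<4/3$.

It remains to treat $p<4/3$ and $K_1<K\le K_2$. Take
$$h'=h^K\mathbf 1_{\{|h^K|>\theta K^{-s}\}},\qquad\theta^{2-p}=K^{2s}\sigma_K^2 .$$
By (3) with $q=p$, we have $a\le CK^{-s}\theta^{1-p}$ and $b^4\le CK^{-4s}\theta^{4-3p}$. Thus
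$$\sigma_K^2a^2+b^4\le CK^{-4s}\theta^{4-3p}.$$
The quantity $K^{-4s}\theta^{4-3p}$ is monotone in $K$. It equals $K_1^{-4s}$ at $K_1$, where $\theta=1$. It equals $K_2^{-4s_*-1}$ at $K_2$, where $\theta=K_2^{1/p}$. There are $O(\log N)$ blocks, so (ii) follows. ∎

### 6.4 Proof of Theorem 1

**The value of $\kappa$.** By (10), (8), (4) and Lemma 1(ii), $I_f(v)\le C\|Gv\|^2$. So $\kappa<\infty$.

Now take $f(x)=c\cos2\pi x\in\mathcal B$ and $v(x)=\cos4\pi x$. The score is $\sum_{k=\pm2}v_k\omega_k^f(y)\bar y_k$. Here $y_{\pm2}$ is pure noise, and $\omega_k^f(y)$ depends only on $y_{\pm1}$. Therefore
$$I_f(v)=\|v\|^2\,\mathbb E_f|\omega_2^f|^2,\qquad\mathbb E_f\,\omega_2^f=\gamma_2 .$$
The continuous function $\omega_2^f$ is not constant. Indeed, it equals $\gamma_2$ at $y=0$, and $|\gamma_2|<1$. On the other hand, its modulus tends to $1$ along $y=\lambda T_{x_0}f$ as $\lambda\to\infty$, when $x_0$ is in the support of $g$. Since $y$ has full support, $I_f(v)>\|Gv\|^2$, and $\kappa>1$.

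**Sufficiency.** Choose $\eta>0$ with $\kappa n\le(1-\eta)^3N$ for large $n$. Split $Z$ into sample sizes $\eta N$ and $N'=(1-\eta)N$. Compute $\hat f$ from the first piece, and condition on a value satisfying Proposition 2(i).

Use Lemma 3 with $\Lambda$ a constant so large that $f^\circ=\hat f$. This is possible by (4). Then $\rho\to0$ and the moment condition holds.

Let $u\in V_d$ and $v=G^{-1}u$. By (10),
$$\langle u,\mathbb E_{f^\circ}Ju\rangle=I_{f^\circ}(v)\le\kappa\|u\|^2.$$
With norms taken under the pattern $0$, (12) and (13) give
$$\big|(\mathbb E_f-\mathbb E_{f^\circ})\|\partial_vb^{f^\circ}(y(t))\|^2\big|\le\|L_0^f-L_0^{f^\circ}\|_2\,\|\partial_vb^{f^\circ}\|_4^2\le C|f-f^\circ|_4\|u\|^2 .$$
Hence $\|\mathbb E_fJ\|\le\kappa+o(1)$, and the information condition holds. Apply Proposition 1 and average over $\hat f$. All bounds are uniform in $f$, so $\mathcal D_N\succeq\mathcal S_n$.

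**Necessity.** Suppose that $N/n\to c_0<\kappa$ along a subsequence. Choose trigonometric polynomials $f\in\mathcal B$ and $v$ with $I_f(v)>c_0\|Gv\|^2$. By Fatou's lemma, this inequality persists if $f$ is multiplied by a constant slightly below $1$. We may thus assume that $f+v/\sqrt n\in\mathcal B$ for large $n$.

Consider the Hellinger affinity between $f$ and $f+v/\sqrt n$. In $\mathcal D_N$ it tends to $\exp(-c_0\|Gv\|^2/8)$. In $\mathcal S_n$ its upper limit is at most $\exp(-I_f(v)/8)$, by Fatou's lemma applied to $n$ times the squared Hellinger distance for one curve.

A Markov kernel cannot decrease the affinity, and the affinity is uniformly continuous in total variation. So $\mathcal D_N\succeq\mathcal S_n$ fails. ∎

### 6.5 Proof of Theorem 2

**Part (a).** Suppose that $\mathcal D_N\succeq\mathcal S_n$ and that $N\le Cn^\alpha$ along a subsequence. According to which term attains the maximum in $\alpha$, take
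$$v(x)=cK^{-s}\cos2\pi Kx,\quad K=\lceil n^{1/(4s)}\rceil,\qquad\text{or}\qquad v=M2^{-js_*}\psi_{j,0},\quad2^j\asymp n^{1/(4s_*+1)} .$$
In both cases $v\in\mathcal B$, $v_0=0$, $n|v|_4^4\asymp1$ and $\|Gv\|^2\asymp n^{-\alpha}$. Along a further subsequence,
$$n|v|_4^4\to a\in(0,\infty),\qquad\mu_n=\sqrt N\|Gv\|\to\mu<\infty.$$

Restrict both experiments to $f=\theta v$ with $\theta\in[0,1]$, and consider the statistic
$$\Theta_n=\sum_{m=1}^n\sum_\ell|v_\ell|^2\big(|Y_{m,\ell}|^2-1\big),$$
where $Y_{m,\ell}$ is the $\ell$th Fourier coefficient of the $m$th curve. The variables $|Y_{m,\ell}|^2$, $\ell>0$, are independent, because their conditional laws do not depend on the shifts. They have mean $1+\theta^2|v_\ell|^2$ and variance $1+2\theta^2|v_\ell|^2$. Since $\max_\ell|v_\ell|\to0$, Lyapunov's theorem gives $\Theta_n\Rightarrow\mathcal N(a\theta^2,2a)$. Thus
$$\mathbb P(\Theta_n>0)\to\Phi\big(\theta^2\sqrt{a/2}\big),$$
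where $\Phi$ is the standard normal distribution function.

The restriction of $\mathcal D_N$ has a sufficient statistic with law $\mathcal N(\theta\mu_n,1)$. So there are functions $\chi_n:\mathbb R\to[0,1]$ whose means under this law have the same limit. Take a weak-$*$ limit point $\chi$ of $(\chi_n)$. Then
$$\int(1-\chi(z))\,\Phi'(z-\theta\mu)\,dz=1-\Phi\big(\theta^2\sqrt{a/2}\big),\qquad\theta\in[0,1].$$
Both sides are analytic, so the identity holds for all real $\theta$.

At $\theta=0$ it shows that $1-\chi$ is not almost everywhere zero. The left side is therefore at least $ce^{-C\theta^2}$. The right side is at most $e^{-a\theta^4/4}$. This is a contradiction as $\theta\to\infty$.

**Part (b).** The hypothesis implies $nN^{-1/\alpha}\log^4N\to0$. Split $Z$ into two halves. Compute $\hat f$ from the first, and condition on a value satisfying Proposition 2(ii).

Use Lemma 3 with $\Lambda=C_1N^{(1-1/\alpha)/2}$, where $C_1\ge1$ is such that $|\hat f_\ell|\le C_1\langle\ell\rangle^{-s}$. Then $n\Lambda^2/N\to0$, so both conditions of Proposition 1 hold. To obtain $\rho\to0$, it suffices to show that
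$$|\hat f-f^\circ|_4^4\le CN^{-1/\alpha}\log N.\tag{19}$$

Let $K_1$ and $K_2$ be as in Section 6.3. Since $K_1^{2\delta-2s}=NK_1^{-4s}\le N^{1-1/\alpha}$, no coefficient with $|\ell|\le K_1$ is deleted. If $p\ge4/3$, (19) follows from (4).

Let $p<4/3$, with conjugate exponent $p'>4$. Then (4) handles the blocks with $K>K_2$, and
$$\Lambda^2\ge C_1^2NK_2^{-4s_*-1}=C_1^2K_2^{2\delta-2s-2/p'}.\tag{20}$$
If $p=1$, (20) shows that no coefficient with $|\ell|\le K_2$ is deleted.

If $p>1$, (3) and the Hausdorff–Young inequality give $\sum_{\ell\in\mathcal C_K}|\hat f_\ell|^{p'}\le CK^{-sp'}$. The deleted coefficients of $\mathcal C_K$ exceed $\Lambda K^{-\delta}$, so their fourth powers sum to at most
$$CK^{-4s}(K^{\delta-s}/\Lambda)^{p'-4}.$$
This is monotone in $K$. It is at most $CK_1^{-4s}$ at $K_1$ and, by (20), at most $CK_2^{-4s_*-1}$ at $K_2$. This proves (19), and Proposition 1 gives (b).

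**Part (c).** Here $s_*=s$ and $\alpha=(s+\delta)/(2s)$, so necessity is part (a). For sufficiency, the hypothesis reads
$$nK_1^{-4s}\to0,\qquad K_1=N^{1/(2s+2\delta)} .$$
Frequencies close to $K_1$ cause the logarithmic loss in the pilot. We generate them in the second stage, with an approximation of the drift whose error at frequency $k$ is proportional to $f_k$.

*The choices in Step 3.* Split $Z$ into three equal pieces. Compute $\hat f$ from the first, and condition on a value satisfying Proposition 2(iii). Set
$$K_0=K_1(\log N)^{-2/(\delta-s)},\qquad\Pi=\Pi_{K_0},\qquad f^\circ=\Pi\hat f,\qquad h=f-f^\circ,\qquad d=K_1 .$$
By Proposition 2(iii) and (4), there is a constant $C_2$ such that
$$|\Pi h|_4^4\le CK_1^{-4s},\qquad|h|_4^4\le CK_0^{-4s},\qquad|h_\ell|\le\mu_\ell:=C_2(|\ell|\vee K_0)^{-s}.\tag{21}$$

The second piece gives an unbiased Gaussian estimate of each $h_\ell$, with variance at most $C\langle\ell\rangle^{2\delta}/N$. For $|\ell|\le K_1$, let $\tilde h_\ell$ be its projection on the disc of radius $\mu_\ell$. Round its real and imaginary parts towards zero to multiples of $1/N$, so that $\tilde h$ takes finitely many values. For $|\ell|>K_1$, put $\tilde h_\ell=0$. Since $K_1^{-2s}=K_1^{2\delta}/N$, we have for all $\ell$
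$$|\tilde h_\ell|\le\mu_\ell,\qquad e(\ell):=\mathbb E|\tilde h_\ell-h_\ell|^2\le C(\langle\ell\rangle\wedge K_1)^{2\delta}/N .$$

Put $\tilde\omega_k=\omega_k^{f^\circ}+\partial_{\tilde h}\omega_k^{f^\circ}$, and define
$$A_t(y)u=\partial_{\Pi G^{-1}u}\,b^{f^\circ}(y)\quad(t\le1),\qquad(A_t(y)u)_k=\frac{u_k}{\gamma_k}\,\tilde\omega_k(y)\,\mathbf 1_{\{K_0<|k|\le K_1\}}\quad(t>1).$$

*Two convolution bounds.* Write $w=w_{f^\circ}$. By Lemma 1, both $w(\ell)$ and $w_f(\ell)$ are at most $C\langle\ell\rangle^{-2s}$, and $\sum_{|\ell|\ge K_0/2}w(\ell)\le CK_0^{-\nu}$.

Let $K_0<|k|\le K_1$. In each convolution, separate the arguments of $w$ with modulus at most $|k|/2$ from the others. Since $K_1/K_0$ is a power of $\log N$, we obtain
$$(e*w)(k)+w(k)(e*w)(0)\le C\big(|k|^{2\delta}+K_1^{2\delta}K_0^{-\nu}\big)/N\le C|k|^{2\delta}/N,\tag{22}$$
$$(\mu^2*w)(k)+w(k)(\mu^2*w)(0)\le C\big(|k|^{-2s}+K_0^{-2s-\nu}\big)\le C|k|^{-2s}.\tag{23}$$

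*The information and moment conditions.* Write $J=J'+J''$ for the contributions of the two stages. By (8), and as in (14),
$$\|\mathbb E_fJ'\|\le CK_1^{2\delta-2s}=CNK_1^{-4s},\qquad(\mathbb E_f\|J'\|^q)^{1/q}\le CK_1^{2\delta}=CNK_1^{-2s}.$$
The operator $J''$ is diagonal in the Fourier basis, with entries $\int_1^2|\tilde\omega_k(y(t))/\gamma_k|^2dt$. By (7) and (23), each entry has $\mathbb L^q$ norm at most $C|k|^{2\delta-2s}\le CNK_1^{-4s}$, whatever the value of $\tilde h$.

Hence $n\|\mathbb E_fJ\|\le CNnK_1^{-4s}=o(N)$. Also, for $q\ge1/(2s)$,
$$\mathbb E_f\|J''\|^q\le CK_1(NK_1^{-4s})^q\le C(NK_1^{-2s})^q.$$
Both conditions of Proposition 1 therefore hold.

*The value of $\rho$.* For $t\le1$ we have $y(t)\in\Pi V$, so $P_tb^f(y(t))=b^{\Pi f}(y(t))$. By Taylor's formula, (9) and (21), the squared error has mean at most $C|\Pi h|_4^4\le CK_1^{-4s}$.

For $t>1$ we have $P_tb^{f^\circ}=0$, and the squared error is
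$$\sum_{K_0<|k|\le K_1}|f_k|^2|\omega_k^f-\tilde\omega_k|^2+\sum_{|k|>K_1}|f_k|^2|\omega_k^f|^2 .$$
By (7) and (4), the second sum has mean at most $CK_1^{-4s}$. For the first, write
$$\omega_k^f-\tilde\omega_k=\big(\omega_k^f-\omega_k^{f^\circ}-\partial_h\omega_k^{f^\circ}\big)+\partial_{h-\tilde h}\,\omega_k^{f^\circ}.$$
Take the expectation over $y(t)$ for fixed $\tilde h$, and then over $\tilde h$. By (9), (7), (21) and (22),
$$\mathbb E|\omega_k^f-\tilde\omega_k|^2\le CK_0^{-4s}+C|k|^{2\delta}/N\le C|k|^{2\delta}/N .$$
The last step holds because $K_0^{2\delta}/N$ equals $K_1^{-2s}$ up to a power of $\log N$. Since $s<\delta$, (4) gives
$$\sum_{|k|\le K_1}|f_k|^2|k|^{2\delta}/N\le CK_1^{2\delta-2s}/N=CK_1^{-4s}.$$

Altogether, $\mathbb E\rho\le CnK_1^{-4s}\to0$. Apply Proposition 1 given $(\hat f,\tilde h)$ and average. ∎

### 6.6 Proof of Theorem 3

The average curve is $Gf+n^{-1/2}(\xi+\zeta_n)$. Here $\xi$ is white noise, and $\zeta_n=n^{-1/2}\sum_m(T_{\tau_m}f-Gf)$ is independent of it. The variable $\zeta_n$ is linear in $f$, and $\mathbb E\|\zeta_n\|^2\le\|f\|^2$. Its covariance operator $\Sigma_f$ therefore satisfies
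$$0\le\Sigma_f\le R^2\,\mathrm{Id},\qquad\|\Sigma_f-\Sigma_{f'}\|_{HS}\le2R\|f-f'\| .$$

For each $f$, the central limit theorem in Hilbert space gives $\zeta_n\Rightarrow\mathcal N(0,\Sigma_f)$. The second moments agree, so the convergence holds in quadratic Wasserstein distance. In that distance the law of $\zeta_n$ is a $1$-Lipschitz function of $f$. The convergence is thus uniform on the compact set $\mathcal B$.

The laws of $\xi+z$ and $\xi+z'$ are within $\|z-z'\|$ in total variation. Hence we may replace $\mathcal A_n$ by the experiment $\mathcal N(Gf,(\mathrm{Id}+\Sigma_f)/n)$.

In either assertion, it remains to add to the observation an independent noise $\mathcal N(0,\Omega_f/n)$, where respectively
$$\Omega_f=(n/N-1)\mathrm{Id}-\Sigma_f\qquad\text{or}\qquad\Omega_f=(1-n/N)\mathrm{Id}+\Sigma_f .$$
By hypothesis, $\Omega_f\ge c\,\mathrm{Id}$ on $\mathcal B$.

Let $\check f$ be a spectral cut-off estimator with a slowly growing cut-off, projected on $\mathcal B$. Then $\sup_{f\in\mathcal B}\mathbb E\|\check f-f\|\to0$. Add the noise $\mathcal N(0,\Omega_{\check f}/n)$ instead. Given the observation, the Gaussian Kullback–Leibler formula and Pinsker's inequality bound the total variation distance between the two noise laws by
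$$C\|\Sigma_{\check f}-\Sigma_f\|_{HS}\le C\|\check f-f\|.$$
Taking expectations ends the proof. ∎

### 6.7 Proof of Corollary 1

Theorem 3 gives $\mathcal D_{2N}\succeq\mathcal A_N\succeq\mathcal D_{c_1N}$. With Theorems 1 and 2, this proves (a) and (b).

For (c), Theorems 1 and 2(a) show that $\mathcal D_N\succeq\mathcal S_n$ forces $\liminf N/n\ge1+c$, with $c>0$ depending only on the model. If $\mathcal A_n\succeq\mathcal S_n$ held, Theorem 3 would give $\mathcal D_{(1+c/2)n}\succeq\mathcal S_n$, a contradiction.

Finally, the constant patterns $0$ and $n^{-1/2}$ have Hellinger affinity $e^{-1/8}$ in $\mathcal S_n$ and $e^{-N/(8n)}$ in $\mathcal D_N$. So $\mathcal S_n\succeq\mathcal D_N$ forces $\limsup N/n\le1$, and the two relations cannot hold together. ∎

## References

Abbe, E., Bendory, T., Leeb, W., Pereira, J., Sharon, N., Singer, A. (2019). Multireference alignment is easier with an aperiodic translation distribution. *IEEE Transactions on Information Theory*, 65, 3565–3584.

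Balanov, A., Bendory, T., Edidin, D. (2026). The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.

Bandeira, A. S., Rigollet, P., Weed, J. (2017). Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

Bigot, J., Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *The Annals of Statistics*, 38, 2422–2464.

Bigot, J., Gadat, S., Marteau, C. (2010). Sharp template estimation in a shifted curves model. *Electronic Journal of Statistics*, 4, 994–1021.

Chesneau, C., Fadili, J. (2009). A note on adaptive wavelet estimation in a shifted curves model via block thresholding. Preprint hal-00421743.

Dalalyan, A., Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probability Theory and Related Fields*, 137, 25–47.

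El Alaoui, A., Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 7423–7426.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 532–569.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences, 69, 156–163. Springer, Berlin.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

Johnstone, I., Kerkyacharian, G., Picard, D., Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. *Journal of the Royal Statistical Society, Series B*, 66, 547–573.

Le Cam, L., Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd edition. Springer, New York.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press, Cambridge.

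Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *The Annals of Statistics*, 24, 2399–2430.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, Palaiseau.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.
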